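\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Pcal{\mathcal P}
\def\Ical{\mathcal I}
\def\Scal{\mathcal S}
\def\Vcal{\mathcal V}
\def\ones{\mathbf 1}

\title{Contingent Contracts on Local Scenarios:\\ A Square-Root Law for Trading Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a contingent electricity contract may refer only to the random events observed by its own parties. We determine how many parties per contract are needed to realize nearly all gains from trade. The setting is a DC network with $m_n$ participants at bus $n$, who have concave utilities and can adjust in real time, down to zero. Constraints apply to the sum of all contracts. Let $\sigma=\sum_n\sqrt{m_n}$. On every network, contracts with $O(\epsilon^{-3/2}\sigma)$ parties attain a fraction $1-\epsilon$ of the optimal welfare in every scenario and never violate a constraint. For every population profile there is a market in which $r$-party contracts attain a fraction of at most $80(r/\sigma)^2$. Thus, with $m$ participants on a fixed number of buses, the critical size is of order $\sqrt m$. The saving comes from contracts that offset one another. If buy-backs are forbidden, or if the operator checks each contract at its own worst case, order $m$ parties can be necessary on two buses.
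\end{abstract}

\section{Introduction}

Qin, Rajagopal and Varaiya \cite{qrv} propose a market in which groups of participants write scenario-contingent contracts, and the system operator (SO) only protects the network. Their efficiency theory assumes that any contract can refer to the scenario of the whole system. They point out that much real uncertainty is local, and their Appendix~E shows how the SO can verify contracts that refer only to scenarios known to the parties. They do not ask what such contracts can achieve.

There is reason for pessimism. Consider a load that needs one unit of power, and many producers, each of which is only rarely available. The load would like to buy from whoever is available, but she must never receive more than one unit. A contract with $r$ parties cannot see whether somebody outside the group is also delivering. This suggests that, with $m$ participants, only a fraction of about $r/m$ of the gains can be secured.

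We show that on a single bus the worst-case fraction is of order $r^2/m$ for $2\le r\le\sqrt m$, over all concave utilities and all joint distributions. We also find the corresponding law for networks. Overlapping groups can sell too much and then buy back, in such a way that the net position is feasible in every scenario although no contract sees more than a small part of it.

\subsection{Contributions and Organization}

Sections~\ref{sec:form} and~\ref{sec:trade} give the model, in which all participants can adjust in real time. Section~\ref{sec:eff} shows that, in the worst case over networks, the critical group size is of order $\sigma=\sum_n\sqrt{m_n}$. No logarithmic factor is lost, and nothing depends on the number of scenarios or on the range of capacities and prices. For $N$ equally populated buses we also determine the decay below the threshold: the worst-case efficiency is $(\Theta(r/\sigma))^{2N}$ for $2N\le r\le\sigma$.

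For differentiable utilities, some run of profitable trades reaches near-optimal welfare with groups of the critical order (Section~\ref{sec:run}). Section~\ref{sec:net} shows that netting is essential, and Section~\ref{sec:eg} gives an example. Proofs are in the appendices. Appendix~\ref{app:da} treats participants who must commit a day ahead, for whom the guarantee necessarily takes a weaker form.

\subsection{Related Literature}

Coordinated multilateral trading is due to Wu and Varaiya \cite{wv}. In \cite{wv,qrv}, trades need more than two parties because of loop flows. Here they need many parties even on one bus, because of what a contract can observe.

The closest economic model that we know is that of Ambrus, Gao and Mil\'an \cite{agm}, who characterize constrained efficient risk sharing when bilateral transfers depend on local information. Gierlinger and Mil\'an \cite{gm} study the incompleteness that arises when each agent trades only some risks. Pennock and Wellman \cite{pw} give independence conditions under which securities on few events are exactly efficient. These works concern risk sharing, and do not bound the group size needed for approximate efficiency under capacity and network constraints. H\"ubner \cite{hub} studies auctions of state-contingent electricity contracts. Zhang, Johari and Rajagopal \cite{zjr} study the size of disjoint coalitions of uncertain producers, where the trade-off is between diversification and market power.

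A sum of local contracts is a polynomial decision rule. Such rules are used in robust optimization \cite{bip}, and tight worst-case ratios are known for affine rules \cite{bg}. Our square root has the same origin as the approximate degree of the OR function \cite{ns} and Grover's search algorithm \cite{grover,beals}. The contrast between signed and nonnegative sums of local functions is also familiar from query complexity \cite{klw}. Our impossibility proofs use symmetrization and Markov's inequality as in \cite{ns}, and are in the spirit of the direct product and direct sum theorems of \cite{ksw,sher}.

The main new step is the positive result, a low-degree rule that is exactly feasible and nearly optimal for an arbitrary concave market. It averages over prices with a Jacobian weight, as in the Kac--Rice formula \cite{aw}, and uses Minty's parametrization of a monotone graph \cite{minty}.

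\subsection{Notation}

We write $[N]=\{1,\dots,N\}$. The all-one vector is $\ones$ and the $i$th unit vector is $\ones_i$. The symbols $c,C,C_0,C_1,C_2$ denote positive absolute constants.

\section{Formulation}\label{sec:form}

\subsection{Network Model}

Under the DC approximation, the feasible nodal injections form a polytope
\begin{equation}
\Pcal=\{x\in\R^N: Hx\le\bar f,\ \ones^\top x=0\},\qquad \bar f>0 .
\end{equation}
Bus $n$ hosts a set $\Ical_n$ of $m_n\ge1$ participants. An empty bus is eliminated by fixing its injection at zero. Put $\Ical=\bigcup_n\Ical_n$, $m=|\Ical|\ge2$, and
\begin{equation}
\sigma=\sum_{n\in[N]}\sqrt{m_n}\ \le\ \sqrt{mN}.
\end{equation}

\subsection{Uncertainty Model}

Participant $i$ has a \emph{local scenario} $s_i$ in a finite set $\Scal_i$. It can be verified by those who contract with her. The global scenario is $s\in\Scal=\prod_i\Scal_i$, with probability $\Prob(s)>0$. Local scenarios may be correlated.

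\subsection{Participant Model}

Participant $i$ is a producer ($\omega_i=1$) or a load ($\omega_i=-1$). Her injection must satisfy $0\le\omega_ip_i\le\bar p_i(s_i)$. Her utility, apart from payments, is a continuous concave function $u_i(p_i,s_i)$ with $u_i(0,s_i)=0$. Thus welfare is measured as the gain over no trade. Except in Appendix~\ref{app:da}, every injection may vary with the scenario. These are the real-time (RT) participants of \cite{qrv}.

\subsection{Efficiency Benchmark}

A dispatch $p\in\R^\Ical$ is feasible in $s$ if it meets the local bounds and its nodal sums lie in $\Pcal$. Its welfare is $W(p,s)=\sum_iu_i(p_i,s_i)$, and $W^\star(s)\ge0$ is the largest feasible welfare. A \emph{plan} is a map $y:\Scal\to\R^\Ical$. It is feasible if $y(s)$ is feasible in every $s$. We put
\begin{equation}
U(y)=\E\,W(y(s),s),\qquad U^\star=\E\,W^\star(s).
\end{equation}
The number $U^\star$ is the stochastic dispatch benchmark of \cite{qrv}.

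\section{Trading Process}\label{sec:trade}

\begin{definition}[Local trade]
A map $p:\Scal\to\R^\Ical$ with $\ones^\top p(s)=0$ for all $s$ is an \emph{$r$-local trade} if there is a group $G$ of at most $r$ participants such that $p$ depends only on $(s_i)_{i\in G}$ and $p_i=0$ for $i\notin G$. An \emph{$r$-local plan} is a finite sum of $r$-local trades.
\end{definition}

A member of $G$ may contribute only her observation. Groups may overlap, and a trade may reduce an earlier position, as in the example of \cite[Sec.~VII]{qrv}.

Trading starts from the zero plan. At state $y$, a trade $p$ is \emph{strictly profitable} if $U(y+p)>U(y)$, in which case side payments can make all its parties better off. It is accepted without curtailment if $y+p$ is feasible. The SO therefore checks the net injections in each global scenario.

\begin{definition}[Degree]
A function on $\Scal$ has \emph{degree at most $d$} if it is a sum of functions that each depend on at most $d$ local scenarios.
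\end{definition}

These functions form a finite-dimensional linear space, and the degree of a product is at most the sum of the degrees.

\begin{lemma}[Group size and degree]\label{lem:deg}
An $r$-local plan has degree at most $r$. A feasible plan of degree at most $d$ is $(d+2)$-local.
\end{lemma}

\begin{definition}[Worst-case efficiency]
The \emph{$r$-local efficiency} of a market with $U^\star>0$ is the maximum of $U(y)/U^\star$ over feasible $r$-local plans. For given $m_1,\dots,m_N$, let $\rho(r)$ be its infimum over all networks, participant data and distributions.
\end{definition}

\section{Economic Efficiency}\label{sec:eff}

Our main result is that groups of order $\sigma$ always suffice.

\begin{theorem}[Sufficient group size]\label{thm:up}
There is an absolute constant $C$ with the following property. For every market of Section~\ref{sec:form}, every $\epsilon\in(0,1)$ and every $r\ge C\epsilon^{-3/2}\sigma$, there is a feasible $r$-local plan $y$ with
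\begin{equation}\label{eq:main}
W(y(s),s)\ge(1-\epsilon)W^\star(s),\qquad s\in\Scal .
\end{equation}
The plan does not depend on $\Prob$.
\end{theorem}

The dependence on the populations is optimal for every profile.

\begin{theorem}[Necessary group size]\label{thm:low}
For all $m_1,\dots,m_N$ and $r$,
\begin{equation}
\rho(r)\le80\,(r/\sigma)^2 .
\end{equation}
This holds even if utilities are linear and the local scenarios are independent and take at most two values.
\end{theorem}

With equal populations, $\sigma=\sqrt{mN}$, and the efficiency below the threshold is exponentially small in the number of buses.

\begin{theorem}[Efficiency of small groups]\label{thm:law}
If $m_1=\dots=m_N$ and $2N\le r\le\sigma$, then
\begin{equation}
(c\,r/\sigma)^{2N}\le\rho(r)\le(9\,r/\sigma)^{2N}.
\end{equation}
In particular, on one bus $\rho(r)=\Theta(r^2/m)$ for $2\le r\le\sqrt m$.
\end{theorem}

\begin{remark}[Idea of the construction]
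A \emph{quote} consists of nodal prices, together with target sales and purchases at each bus that the network can carry. Whether the participants' offers nearly meet the targets depends on $2N$ sums of local quantities, and a polynomial of degree $O(\sigma)$ can test this to fixed accuracy. The difficulty is that the right quote may lie anywhere in an unbounded range, so searching for it would cost additional degree. We integrate over all quotes instead. By the law of supply and demand, the relevant change of variables has a Jacobian of constant sign. Its absolute value is then itself a polynomial.
\end{remark}

\begin{remark}[Other linear constraints]
The proof of Theorem~\ref{thm:up} uses only that $\Pcal$ is a polytope in $\{\ones^\top x=0\}$ containing $0$. It therefore covers linearized voltage and security constraints that hold at zero injection.
\end{remark}

\section{Profitable Trade Sequences}\label{sec:run}

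A buy-back may be unprofitable on its own, so it is not obvious that self-interested groups could assemble the plan of Theorem~\ref{thm:up}. They can approach its welfare if the groups are about twice as large.

\begin{proposition}[Reachability]\label{prop:run}
Suppose that each utility is differentiable in the interior of its interval. Let $y$ be a feasible plan of degree at most $d$, and let $\eta>0$. There is a finite sequence of $(2d+4)$-local trades, each strictly profitable and accepted without curtailment, that leads from zero to a state with welfare at least $U(y)-\eta$.
\end{proposition}

With Theorem~\ref{thm:up}, this gives a run that reaches $(1-\epsilon)U^\star$ with groups of size $O(\epsilon^{-3/2}\sigma)$. We do not claim that every run does so.

\section{The Role of Netting}\label{sec:net}

The \emph{backup market} has two buses joined by a line of capacity~$1$. The first bus has $m-1$ producers with zero cost and independent capacities $s_i\in\{0,1\}$, where $\Prob(s_i=1)=t$. The second has one load with capacity $1$ and unit value. Here $\sigma\le2\sqrt m$, so Theorem~\ref{thm:up} applies with groups of order $\sqrt m$. Two natural restrictions remove this advantage.

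\begin{proposition}[Cost of not netting]\label{prop:net}
In the backup market, as $t\to0$, feasible $r$-local plans attain at most the following fractions of $U^\star$:
\begin{enumerate}
\item $r/(m-1)+o(1)$, if the line limit must hold when each trade separately takes any of its possible values;
\item $er/(m-1)+o(1)$, if no trade may give a producer a negative injection.
\end{enumerate}
\end{proposition}

The interval verification of \cite[App.~E]{qrv} imposes the first restriction. It is safe and computationally easy, but it can square the group size that efficiency requires.

\section{Examples}\label{sec:eg}

In the backup market, let $\kappa=\sum_is_i$ be the number of available producers, and let $T_d$ be the Chebyshev polynomial of degree $d=r-1$. Deliver
\begin{equation}
v(\kappa)=\frac12\Big[1-T_d\Big(1-\frac{2\kappa}{m-1}\Big)\Big]\in[0,1]
\end{equation}
to the load, with producer $i$ supplying $s_iv(\kappa)/\kappa$. Since $v(0)=0$, this supply is a polynomial of degree $d$ divisible by $s_i$. Each of its monomials is a sale or a buy-back between $i$ and the load, in a group of at most $r$ participants. As $t\to0$ the efficiency tends to
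\[
v(1)=\sin^2\big(d\arcsin\big((m-1)^{-1/2}\big)\big),
\]
which is the expression familiar from Grover's algorithm. Table~\ref{tab} compares it with Proposition~\ref{prop:net}.

\begin{table}[htb]
\caption{Limiting efficiency with $10{,}000$ producers.}\label{tab}
\centering
\begin{tabular}{r|ccc}\toprule
$r$ & Chebyshev plan & No buy-backs & Interval check\\\midrule
50 & 22\% & $\le1.4\%$ & $\le0.5\%$\\
100 & 70\% & $\le2.8\%$ & $\le1.0\%$\\
158 & $>99.9\%$ & $\le4.3\%$ & $\le1.6\%$\\\bottomrule
\end{tabular}
\end{table}

This plan is tuned to $\kappa=1$. For $r=158$ it delivers almost nothing when $\kappa=4$, whereas the plan of Theorem~\ref{thm:up} is good in all scenarios at once. Exact efficiency would require delivering $1-\prod_i(1-s_i)$, which has degree $m-1$. So $\epsilon$ cannot be set to zero.

\section{Concluding remarks and open questions}

When participants are flexible and contracts are netted, near-efficiency does not require any contract to describe the whole system. Groups of order $\sum_n\sqrt{m_n}$ suffice, and are necessary in the worst case. Three questions remain.
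\begin{itemize}
\item \emph{Topology.} For $N\ge3$ our lower bound uses a meshed network. We do not know the critical size for radial networks with many buses.
\item \emph{Accuracy.} We do not claim that the factor $\epsilon^{-3/2}$ is optimal.
\item \emph{Computation.} We bound the size of each group, but not the number of contracts or the work of checking their sum. It would be useful to have a tractable verification rule that keeps the square root.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:deg}}\label{app:deg}

The first claim is immediate. We prove the second in a slightly stronger form. Call $i$ \emph{active} in $s$ if she and some participant of the opposite sign both have positive capacity in $s$. Let $\Vcal$ be the linear space of balanced plans in which inactive participants inject zero. Every feasible plan lies in $\Vcal$. We show that the $(d+2)$-local trades can be chosen in $\Vcal$.

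Let $s_i^0$ minimize $\bar p_i$. For $T\subseteq\Ical$, let $s^T$ agree with $s$ on $T$ and with $s^0$ elsewhere. Put
\[
y^T(s)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,y(s^{T'}).
\]
M\"obius inversion gives $y=\sum_Ty^T$. The alternating sum annihilates any function that ignores a coordinate in $T$, so $y^T=0$ when $|T|>d$.

The vector $y^T(s)$ is balanced and depends only on $(s_i)_{i\in T}$. Capacities in $s^{T'}$ are no larger than in $s^T$, so this vector is supported on participants who are active in $s^T$. These participants are also active in $s$. For each value of $(s_i)_{i\in T}$, write the vector as a sum of multiples of $\ones_i-\ones_{i'}$, with $i,i'$ in its support. Each term, made contingent on that value, is a trade in $\Vcal$ with group $T\cup\{i,i'\}$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:up}}

We first construct a polynomial density that is concentrated in all coordinates at once. Truncating by total degree avoids a union bound over the coordinates, and hence a factor $\log N$.

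\begin{lemma}\label{lem:ker}
Let $R_1,\dots,R_q\ge4$ and $\delta\in(0,1]$. Put $\Omega=\prod_j[0,R_j]$ and $B=[1,1+\delta]^q$. There is a polynomial $K(a)$ of total degree $O(\delta^{-3/2}\sum_j\sqrt{R_j})$, with an absolute implied constant, that is nonnegative on $\Omega$, is divisible by every $a_j$, and satisfies
\begin{equation}\label{eq:ker}
\int_\Omega K=1,\quad \int_BK\ge1-\delta,\quad\int_\Omega\frac K{a_j}\le1+\delta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
On $[0,R]$ use the inner product $\langle f,g\rangle=\int fg\,a\,da$ and the operator
\[
Mf=f-a^{-1}\big(a^2(R-a)f'\big)' .
\]
It is symmetric on smooth functions, and maps $a^{k-1}$ to $k^2a^{k-1}$ plus lower terms. Hence the orthonormal polynomial $\chi_k$ of degree $k-1$ satisfies $M\chi_k=k^2\chi_k$.

Integrate $(a(R-a)f^2)'$ over $[0,R]$ and use $2|aff'|\le f^2/2+2a^2f'^2$. This gives
\begin{align*}
R\int f^2&=2\int af^2-2\int a(R-a)ff'\\
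&\le\frac R2\int f^2+2\int af^2+2\int a^2(R-a)f'^2 ,
\end{align*}
and therefore the Hardy-type inequality
\begin{equation}\label{eq:hardy}
\int_0^Rf^2\,da\le\frac4R\langle f,Mf\rangle .
\end{equation}

Rescale a fixed smooth bump to obtain $\psi$, supported in $[1,1+\delta]$, with $\|\psi\|=1$. The operator $M^2$ has order four and its coefficients are $O(R^2)$ on $[1,2]$. So $\|M^2\psi\|=O(R^2\delta^{-4})$.

Let $k_1,\dots,k_q$ be independent random integers, where $k_j=k$ with probability $\langle\psi,\chi_k\rangle^2$, computed for $R=R_j$. By Parseval's identity $\E k_j^8=\|M^2\psi\|^2$. Thus, with $T=\sum_jk_j$,
\begin{align*}
(\E k_j^8)^{1/8}&\le C_1\sqrt{R_j}/\delta,\\
(\E T^8)^{1/8}&\le T_0:=C_1\delta^{-1}\textstyle\sum_j\sqrt{R_j}.
\end{align*}

Expand $\Psi(a)=\prod_j\psi(a_j)$ in the product basis of $L^2(\Omega,\prod_ja_j\,da)$. Let the polynomial $Q$ collect the terms with $\sum_jk_j\le D$, and put $F=\Psi-Q$. Then
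\[
\|F\|^2=\Pr(T>D)\le(T_0/D)^8 .
\]
Applying \eqref{eq:hardy} in coordinate $j$, and then H\"older's inequality, gives
\begin{align*}
\int_\Omega F^2\prod_{l\ne j}a_l\,da&\le\frac4{R_j}\E\big[k_j^2\,1_{T>D}\big]
\le\frac{4\,\E[k_j^2T^6]}{R_jD^6}\\
&\le4C_1^2\delta^{-2}(T_0/D)^6 .
\end{align*}
Take $D=C_2\delta^{-1/2}T_0$, with $C_2$ so large that both bounds are at most $\delta/2$. Then $\|Q\|^2\ge1/2$. Set
\[
K=\|Q\|^{-2}\,Q^2\textstyle\prod_ja_j .
\]
This has integral $1$, and degree at most $2D$ because $\deg Q\le D-q$. Outside $B$ we have $Q=-F$, so $K$ and $K/a_j$ each integrate to at most $\delta$ there. Inside $B$ we have $K/a_j\le K$. This proves \eqref{eq:ker}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:up}]
By Lemma~\ref{lem:deg}, it suffices to find a feasible plan of degree $O(\epsilon^{-3/2}\sigma)$ that satisfies \eqref{eq:main}.

\smallskip\noindent{\bf (a) Regularization.}
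Fix $\eta>0$ and subtract $\eta p_i^2$ from every utility. At each bus add a dummy producer and a dummy load. Each has one local scenario, capacity $\eta$, and utility $\eta h(|p|/\eta)$, where $h$ is the binary entropy in nats.

We prove the claim for this market, with a degree bound independent of $\eta$. That is enough. As $\eta\to0$, a subsequence of the plans converges, the dummy injections and all utility perturbations vanish, and the perturbed optimum is at least $W^\star(s)-O(\eta)$. Feasibility, the degree bound and \eqref{eq:main} pass to the limit.

A \emph{side} $j=(n,\pm)$ is the set $\Ical_j$ of producers, or of loads, at bus $n$, including the dummy. Put $R_j=4|\Ical_j|$. Then $\sum_j\sqrt{R_j}\le4\sum_n\sqrt{m_n+1}\le6\sigma$. Below, $j$ and $n$ denote the side and bus of participant $i$ whenever they appear together with $i$.

At price $\lambda_n$, participant $i$ has maximal surplus
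\[
\phi_i(\lambda_n,s_i)=\max_{0\le b\le\bar p_i(s_i)}\big[u_i(\omega_ib,s_i)+\lambda_n\omega_ib\big]\ge0 .
\]
Her \emph{offer} $b_i(\lambda_n,s_i)$ is the maximizer. By strong concavity it is unique and Lipschitz in $\lambda_n$. Moreover $\phi_i'=\omega_ib_i$, which is nondecreasing. A dummy has $b_i=\eta/(1+e^{-\omega_i\lambda_n})$. Hence for a dummy $b_i>0$, $\omega_ib_i'>0$, and $\phi_i\ge\eta\max(\omega_i\lambda_n,0)$.

\smallskip\noindent{\bf (b) Quotes.}
For $z\in\R^N$, let $x$ be the Euclidean projection of $z$ onto $\Pcal$, and let $\lambda=x-z$. This parametrizes bijectively the pairs $(x,\lambda)$ with $x\in\Pcal$ and
\begin{equation}\label{eq:rent}
-\lambda^\top x=\max_{x'\in\Pcal}(-\lambda^\top x') .
\end{equation}
The quantity in \eqref{eq:rent} is nonnegative, since $0\in\Pcal$. The quotes form the open set
\[
\Theta=\{\theta=(g,z)\in\R^{2N}: g_n>\max(0,x_n),\ n\in[N]\}.
\]
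The targets of the two sides at bus $n$ are $g_{n,+}=g_n$ and $g_{n,-}=g_n-x_n$. Both are positive.

Let $\tau(w)=w$ for $0\le w\le2$, and $\tau(w)=4-4/w$ for $w\ge2$. This function is $C^1$, has positive derivative, and satisfies $\tau(w)\le\min(w,4)$. Define the truncated offers and the ratios of offers to targets by
\[
t_i(\theta,s_i)=g_j\,\tau(b_i/g_j),\qquad A_j(\theta,s)=\sum_{i\in\Ical_j}t_i/g_j .
\]
Then $0\le t_i\le b_i$ and $0<A_j\le R_j$. If $A_j\le2$, then $t_i=b_i$ throughout $\Ical_j$. The map $A=(A_j)_j$ is locally Lipschitz in $\theta$ and has degree at most one in $s$.

\smallskip\noindent{\bf (c) For each $s$, the map $A(\cdot,s)$ is injective.}
Because of the dummies, $A_{n,+}$ is strictly increasing in $\lambda_n$, $A_{n,-}$ is strictly decreasing in $\lambda_n$, and each $A_j$ is strictly decreasing in $g_j$.

Suppose that $\theta$ and $\theta'$ have the same image. If $\lambda_n>\lambda_n'$, then $g_{n,+}>g'_{n,+}$ and $g_{n,-}<g'_{n,-}$, so $x_n>x_n'$. The case $\lambda_n<\lambda_n'$ is symmetric. Thus $(\lambda-\lambda')^\top(x-x')>0$ unless $\lambda=\lambda'$. But \eqref{eq:rent} implies $(\lambda-\lambda')^\top(x-x')\le0$. So the prices agree. Then all targets agree, and $\theta=\theta'$.

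\smallskip\noindent{\bf (d) Its image contains $[1,2]^{2N}$.}
Given $a\in[1,2]^{2N}$, consider the convex function
\[
\lambda\mapsto\sum_i\phi_i(\lambda_n,s_i)/a_j+\max_{x'\in\Pcal}(-\lambda^\top x').
\]
The dummies make it coercive, so it has a minimizer $\lambda$. Put $g_j=\sum_{i\in\Ical_j}b_i/a_j>0$. The optimality condition says that the vector with entries $x_n=g_{n,+}-g_{n,-}$ lies in $\Pcal$ and satisfies \eqref{eq:rent}. These data therefore define a quote. Since $b_i/g_j\le a_j\le2$, no offer is truncated, and $A=a$.

\smallskip\noindent{\bf (e) The absolute Jacobian has degree at most $2N$.}
The projection $z\mapsto x$ is piecewise affine. In the interior of each piece, its derivative is an orthogonal projector $\Pi$ with $\Pi\ones=0$. Hence each $\lambda_n$ is a nonconstant affine function there. It follows that, for almost every $\theta$, all of the finitely many functions $b_i(\cdot,s_i)$ are differentiable at the relevant prices. At such a point,
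\begin{align*}
dA_+&=-\beta_+\,dg-\alpha_+(I-\Pi)\,dz,\\
dA_-&=-\beta_-\,dg+\big[\alpha_-(I-\Pi)+\beta_-\Pi\big]dz .
\end{align*}
Here $\alpha_\pm$ and $\beta_\pm$ are positive diagonal matrices, whose entries are the absolute partial derivatives of $A_{n,\pm}$ with respect to price and target. Taking a Schur complement gives
\[
\det\frac{\partial A}{\partial\theta}=(-1)^N\det(\beta_+\beta_-)\det\big(\Pi+\Lambda(I-\Pi)\big),
\]
where $\Lambda=\beta_+^{-1}\alpha_++\beta_-^{-1}\alpha_-$ is positive diagonal. The last matrix is block triangular with respect to $\operatorname{ran}\Pi\oplus\ker\Pi$. Its diagonal blocks are the identity and the compression of $\Lambda$ to $\ker\Pi$, so its determinant is positive.

Therefore
\[
J(\theta,s):=\Big|\det\frac{\partial A}{\partial\theta}\Big|=(-1)^N\det\frac{\partial A}{\partial\theta}\quad\text{for all }s.
\]
Every entry of $\partial A/\partial\theta$ has degree at most one in $s$. So $J(\theta,\cdot)$ has degree at most $2N$.

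\smallskip\noindent{\bf (f) The plan.}
Take $K$ and $B$ from Lemma~\ref{lem:ker}, with $q=2N$ and $\delta=\epsilon/3$. Define a measure on $\Theta$ by
\[
d\mu_s=K(A(\theta,s))\,J(\theta,s)\,d\theta .
\]
For an injective locally Lipschitz map $A$ and a Borel function $f\ge0$, the area formula \cite{eg} states that $\int_\Theta f(A)J\,d\theta=\int_{A(\Theta)}f$. By (c), (d) and \eqref{eq:ker},
\begin{equation}\label{eq:mass}
\mu_s(\Theta)\le1,\quad\mu_s(A\in B)\ge1-\delta,\quad\int\frac{d\mu_s}{A_j}\le1+\delta .
\end{equation}
Set
\begin{equation}\label{eq:plan}
y_i(s)=\frac{\omega_i}{1+\delta}\int_\Theta\frac{t_i(\theta,s_i)}{A_j(\theta,s)}\,d\mu_s .
\end{equation}
Since $K/a_j$ is a polynomial, the integrand $t_i\,(K(A)/A_j)\,J$ has degree at most $\deg K+2N$ in $s$, for almost every $\theta$. The same bound holds for $y_i$, and it is $O(\epsilon^{-3/2}\sigma)$ because $N\le\sigma$.

By \eqref{eq:mass}, $\omega_iy_i(s)$ is the integral of $t_i\in[0,\bar p_i(s_i)]$ against a measure of mass at most one. So the local bounds hold. Since $\sum_{i\in\Ical_j}t_i/A_j=g_j$, the nodal injection is $(1+\delta)^{-1}\int x\,d\mu_s$. This lies in $\Pcal$, which is convex and contains $0$. The plan is therefore feasible.

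\smallskip\noindent{\bf (g) Welfare.}
Jensen's inequality and $u_i(0,s_i)=0$ give $W(y(s),s)\ge(1+\delta)^{-1}\int\Gamma\,d\mu_s$, where
\begin{align*}
\Gamma&=\sum_i\frac{u_i(\omega_it_i,s_i)}{A_j}\\
&=\sum_i\frac{u_i(\omega_it_i,s_i)+\lambda_n\omega_it_i}{A_j}-\lambda^\top x .
\end{align*}
Each numerator in the second line is nonnegative by concavity, because $t_i$ lies between $0$ and the maximizer $b_i$. Also $-\lambda^\top x\ge0$. Hence $\Gamma\ge0$ at every quote.

If $A\in B$, then $t_i=b_i$ and $A_j\le1+\delta$, so
\[
(1+\delta)\Gamma\ge\sum_i\phi_i(\lambda_n,s_i)-\lambda^\top x\ge W^\star(s).
\]
For the last inequality, note that a feasible dispatch with nodal injection $x'$ has welfare at most $\sum_i\phi_i-\lambda^\top x'$, and apply \eqref{eq:rent}. With \eqref{eq:mass} we conclude that
\[
W(y(s),s)\ge\frac{1-\delta}{(1+\delta)^2}W^\star(s)\ge(1-3\delta)W^\star(s),
\]
which is \eqref{eq:main}.
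\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\noindent{\bf (a) The market.}
Let $N\ge2$. Join buses $1,\dots,N-1$ in a path by lines of capacity $\xi$. Join each of them to bus $N$ by a line of capacity~$1$. All reactances are equal. The local scenarios are independent bits with mean $t$. Participants at buses $n<N$ are producers with capacity $s_i$ and zero cost. Those at bus $N$ are loads with capacity $(N-1)s_i$ and value $1/(N-1)$ per unit.

First take $\xi=0$. The voltage angles along the path are then equal, so each bus on it injects the same amount $v\in[0,1]$, and the welfare is $v$. If some bus has only zero bits, then $v=0$. Otherwise $W^\star=1$.

A feasible $r$-local plan thus gives a function $v:\Scal\to[0,1]$ of degree at most $r$ that vanishes whenever some bus has only zero bits. Its efficiency is the mean of $v$ conditioned on every bus having a nonzero bit. As $t\to0$, this tends, uniformly in $v$, to
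\[
Lv,\qquad L=L_1\otimes\dots\otimes L_N,
\]
where $L_n$ averages over the unit vectors of $\{0,1\}^{m_n}$.

Positive capacities give the same bound. For fixed $t$, the value $U^\star$ at $\xi>0$ is at least its value at $\xi=0$, and limits of feasible $r$-local plans as $\xi\downarrow0$ are feasible and $r$-local at $\xi=0$. Hence $\rho(r)\le\sup_vLv$.

\smallskip\noindent{\bf (b) One bus at a time.}
Let $\mathcal F_n$ be the space of functions on $\{0,1\}^{m_n}$ that vanish at $0$, with the supremum norm. Its functionals are signed measures on the nonzero points, and their total variation norms multiply under tensor products. The multilinear expansion of $v$ consists of products $f_1\cdots f_N$ of monomials $f_n\in\mathcal F_n$ with $\sum_n\deg f_n\le r$.

Let $f\in\mathcal F_n$ have degree at most $d$. Its expectation under independent bits with mean $t$ is a polynomial in $t$ of degree at most $d$, whose derivative at $0$ is $m_nL_nf$. Markov's inequality \cite{cheney} states that a polynomial $P$ of degree at most $d$ satisfies $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$. Hence
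\begin{equation}\label{eq:markov}
|L_nf|\le(2d^2/m_n)\,\|f\|_\infty .
\end{equation}
By the Hahn--Banach theorem, there is a functional $L_n^d$ on $\mathcal F_n$, of norm at most $2d^2/m_n$, that agrees with $L_n$ on functions of degree at most $d$.

If $N=1$, place the participants of the backup market on one bus. Then \eqref{eq:markov} gives $\rho(r)\le2r^2/(m-1)\le4r^2/\sigma^2$, as required.

\smallskip\noindent{\bf (c) Combining the buses.}
Put $\eta=8r^2/\sigma^2$. We may assume $\eta\le1/10$, since otherwise the claim is trivial. Reorder the factors of $L$ so that $m_1\ge\dots\ge m_N$. Let
\[
d_n=\lfloor2r\sqrt{m_n}/\sigma\rfloor,\quad X_n=L_n^{d_n},\quad Y_n=L_n-X_n .
\]
Then $\|X_n\|\le\eta$ and $\|Y_n\|\le1+\eta$, and $Y_n$ annihilates functions of degree at most $d_n$.

Expand $L$ by substituting $L_n=X_n+Y_n$ for $n=1,2,\dots$ in turn. Stop expanding a term as soon as it has more $X$ factors than $Y$ factors.

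In a term that is never stopped, at least half of every prefix consists of $Y$ factors. Since the populations are nonincreasing, the sum of $\sqrt{m_n}$ over its $Y$ factors is at least $\sigma/2$. The sum of $d_n+1$ over these factors therefore exceeds $r$, and the term annihilates $v$.

A stopped term has $\ell$ factors $Y$ and $\ell+1$ factors $X$, for some $\ell\ge0$, and the last of them is an $X$. Its remaining factors $L_n$ have norm one. There are at most $4^\ell$ such terms for each $\ell$. Consequently
\[
Lv\le\sum_{\ell\ge0}4^\ell(1+\eta)^\ell\eta^{\ell+1}\le2\eta=16r^2/\sigma^2 .
\]
This proves the theorem. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:law}}

Write $\bar m$ for the common population, so that $\sigma^2=N^2\bar m$.

\smallskip\noindent{\bf (a) Upper bound.}
The case $N=1$ was proved in Appendix~\ref{app:low}. For $N\ge2$, use the same market and put
\[
\Delta_{n,\ell}=L_n^{2^{\ell+1}-1}-L_n^{2^\ell-1},\qquad\ell\ge0 .
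\]
Since $L_n^0=0$ and $L_n^d=L_n$ for $d\ge\bar m$, these functionals sum to $L_n$. Each $\Delta_{n,\ell}$ has norm at most $10\cdot4^\ell/\bar m$ and annihilates functions of degree below $2^\ell$.

Thus $\bigotimes_n\Delta_{n,\ell_n}$ annihilates $v$ unless $\sum_n2^{\ell_n}\le r$. In that case $\prod_n\exp(1-2^{\ell_n}N/r)\ge1$. Therefore
\[
Lv\le\Big(\frac{10e}{\bar m}\sum_{\ell\ge0}4^\ell e^{-2^\ell N/r}\Big)^N\le\Big(\frac{80e}{3}\,\frac{r^2}{\sigma^2}\Big)^N .
\]
Here we bounded the $\ell$th term by $\frac83\int_{2^{\ell-1}}^{2^\ell}we^{-wN/r}dw$. Finally, $80e/3<81$.

\smallskip\noindent{\bf (b) Splitting a dispatch.}
Fix $s$. Suppose that a feasible dispatch is written as $p=\sum_\kappa p^\kappa$, where $\omega_ip_i^\kappa\ge0$ for all $i$ and $\kappa$. Put
\[
w_\kappa=\sum_{i:\,p_i\ne0}(p_i^\kappa/p_i)\,u_i(p_i,s_i).
\]
Then $\sum_\kappa w_\kappa=W(p,s)$. For weights $\gamma_\kappa\in[0,1]$, concavity gives
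\begin{equation}\label{eq:split}
W\Big(\sum_\kappa\gamma_\kappa p^\kappa,s\Big)\ge\sum_\kappa\gamma_\kappa w_\kappa .
\end{equation}

Now let $p$ be optimal, with nodal injection $x$. Remove bilateral trades within buses until the remainder $p'$ has only one sign at each bus. If $x\ne0$, split $p'$ as follows. For every choice of one participant $i_n$ at each bus with $x_n\ne0$, form the term that gives $i_n$ the injection
\[
x_n\prod_{l:\,x_l\ne0}p'_{i_l}/x_l .
\]
These terms sum to $p'$. In the resulting splitting of $p$, every partial sum has nodal injection $\gamma x$ for some $\gamma\in[0,1]$, and is therefore feasible.

\smallskip\noindent{\bf (c) Lower bound.}
Choose $C_0\ge1$ so that Theorem~\ref{thm:up} applies with $\epsilon=1/2$ whenever $r\ge C_0\sigma$. Put
\[
k=\max\big(2,\lfloor(r/(C_0N))^2\rfloor\big),\qquad q=k/\bar m .
\]
The assumption $2N\le r\le\sigma$ gives $r^2/(2C_0^2\sigma^2)\le q\le1$.

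Let $Z$ contain $k$ uniformly chosen participants from each bus, independently across buses. The market restricted to $Z$ has a feasible $r$-local plan $y^Z$ that attains half of its own optimum $W_Z^\star(s)$ in every scenario. This follows from Theorem~\ref{thm:up} if $k>2$, and from $|Z|\le r$ if $k=2$.

In the splitting of (b), all parties of a term belong to $Z$ with probability at least $q^2/2$ for a term within a bus, and at least $q^N$ for any other term. Keep the terms with $w_\kappa>0$ whose parties belong to $Z$. By \eqref{eq:split},
\[
\E_ZW_Z^\star(s)\ge\tfrac12q^{\max(N,2)}\,W^\star(s).
\]

For $N\ge2$, the plan $\E_Zy^Z$ is feasible and $r$-local, and has welfare at least $q^NW^\star(s)/4$. For $N=1$, take $y=q^{-1}\E_Zy^Z$. It is balanced and $y_i=\E[y_i^Z\mid i\in Z]$, so it is feasible. By Jensen's inequality its welfare is at least $q^{-1}\E_ZW(y^Z(s),s)\ge qW^\star(s)/4$.

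In both cases $\rho(r)\ge q^N/4\ge\big(r^2/(8C_0^2\sigma^2)\big)^N$. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:run}}

We may assume $U(y)>0$. Interiors are taken relative to the space $\Vcal$ of Appendix~\ref{app:deg}.

\smallskip\noindent{\bf (a) Entering the interior.}
Choose $s$ with $W(y(s),s)>0$. Ignoring the network, split $y(s)$ into bilateral sales from producers to loads. By \eqref{eq:split}, all small positive multiples of one of these sales have positive welfare. Make that sale contingent on its two parties' local scenarios agreeing with $s$. Since $\bar f>0$ and $U$ is concave, we can scale it to a $2$-local trade $\hat p$ such that $2\hat p$ is feasible and $U(t\hat p)$ is strictly increasing on $[0,1]$.

For each producer--load pair, consider the trade that transfers one unit whenever both have positive capacity. Call these trades $q^1,\dots,q^k$. For small $\xi>0$, all partial sums of the $2\xi q^l$ are feasible, and their total is an interior point of the feasible set.

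Execute the $4$-local trades $\hat p/k+\xi q^l$ for $l=1,\dots,k$. Each state is the midpoint of two feasible plans, and the final state $y^1$ is interior. For small $\xi$, each trade is strictly profitable by continuity.

\smallskip\noindent{\bf (b) Moving toward $y$.}
If $U(y^1)\ge U(y)-\eta$, we are done. Otherwise put $v=y-y^1$, and let $t^*<1$ be the first $t$ with $U(y^1+tv)=U(y)-\eta$. The points $z=y^1+tv$ with $0\le t\le t^*$ form a compact subset of the interior, where $U$ is $C^1$. At each of them $\pi:=\nabla U(z)^\top v\ge\eta$, by concavity.

By Appendix~\ref{app:deg}, $v=\sum_{l=1}^Lp^l$ for some $(d+2)$-local trades $p^l\in\Vcal$. At such a point $z$, put $\pi_l=\nabla U(z)^\top p^l$ and choose $l^*$ with $\pi_{l^*}\ge\pi/L$. Define
\[
\tilde p^l=p^l+\frac{\pi/L-\pi_l}{\pi_{l^*}}\,p^{l^*}.
\]
These trades are $(2d+4)$-local, sum to $v$, and are bounded uniformly in $z$. Each has directional derivative $\pi/L\ge\eta/L$ at $z$.

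By uniform continuity of $\nabla U$ near the segment, for all small $h>0$ and every such $z$, the trades $h\tilde p^1,\dots,h\tilde p^L$ are successively feasible and strictly profitable. They move the state from $z$ to $z+hv$. Choose $h$ so that $t^*/h$ is an integer, and perform that many rounds. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:net}}

Let $v^\kappa(s)$ be the line flow of trade $\kappa$, and let $G_\kappa$ be the set of producers in its group. The welfare is $v=\sum_\kappa v^\kappa$, and $v(0)=0$. As $t\to0$, the efficiency is $\sum_iv(\ones_i)/(m-1)+o(1)$, uniformly over feasible plans.

Under the first restriction, $\sum_\kappa\max_sv^\kappa(s)\le1$. Hence
\begin{align*}
\sum_iv(\ones_i)&=\sum_\kappa\sum_{i\in G_\kappa}\big[v^\kappa(\ones_i)-v^\kappa(0)\big]\\
&\le r\sum_\kappa\big[\max_sv^\kappa(s)-v^\kappa(0)\big]\le r .
\end{align*}

Under the second, $v^\kappa\ge0$, and so $v^\kappa(0)=0$. Average $v\le1$ over independent bits with mean $1/r$. A given $i\in G_\kappa$ is the only available member of $G_\kappa$ with probability at least $r^{-1}(1-1/r)^{r-1}\ge1/(er)$. Thus
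\[
1\ge\frac1{er}\sum_\kappa\sum_{i\in G_\kappa}v^\kappa(\ones_i)=\frac1{er}\sum_iv(\ones_i).
\]
Both bounds follow. \hfill\IEEEQED

\section{Day-ahead participants}\label{app:da}

The model of \cite{qrv} also has day-ahead (DA) participants, whose injections must be constant in $s$. Add this requirement to feasibility, and let $y^\star$ be an optimal plan, with welfare $U^\star$. With $s^0$ as in Appendix~\ref{app:deg}, the constant plan $y^0\equiv y^\star(s^0)$ is feasible and has the optimal DA commitments. Local contracts recover almost all of the gain over this plan. They need not recover any fixed fraction of the gain over no trade.

\begin{proposition}
Allow DA participants.
\begin{enumerate}
\item For every $\epsilon\in(0,1)$, there is a feasible $O(\epsilon^{-3/2}\sigma)$-local plan $y$ with $U^\star-U(y)\le\epsilon\,(U^\star-U(y^0))$.
\item On one bus with one DA participant, the worst-case $r$-local efficiency is zero for every $r\le m-2$.
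\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) Fix the DA injections, and consider deviations of the RT participants from $y^0$. The network set becomes a translate of $\Pcal$ that contains $0$. Represent each RT participant by a producer for upward deviations and a load for downward deviations. Give each its own copy of the local scenario, and the utility $f(w)=u_i(y_i^0+w,s_i)-u_i(y_i^0,s_i)$ on its part of the interval.

Apply Theorem~\ref{thm:up} to this market. Then identify the two copies of each local scenario, which does not raise the degree, and add the two deviations to $y^0$. Concavity gives $f(w_++w_-)\ge f(w_+)+f(w_-)$ for $w_-\le0\le w_+$, so adding them loses no welfare. The deviation $y^\star(s)-y^0$ is available in each scenario, which gives the stated inequality. Lemma~\ref{lem:deg} supplies the local trades. Its construction gives DA participants constant injections in every trade, because their coordinates of $y^T$ vanish for $T\ne\emptyset$.

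2) Take one DA load with capacity $1$ and unit value. Take $m-1$ producers with capacity $1$ and marginal cost $\Lambda(1-s_i)$, where $s_i\in\{0,1\}$. Give $s=0$ probability $\Lambda^{-2}$, and make the other scenarios equally likely. Then $U^\star\ge1-1/\Lambda$.

Let $y$ be a limit point of optimal $r$-local plans as $\Lambda\to\infty$. Their welfare is nonnegative, so their expected cost is at most one. Hence $y_i(s)=0$ whenever $s_i=0$ and $s\ne0$.

Every trade that changes the injection of producer $i$ includes $i$ in its group. On the face $s_i=0$, the function $y_i$ therefore has degree at most $r-1<m-2$ in the other $m-2$ bits. Its alternating sum over that face vanishes, which forces $y_i(0)=0$. So the load receives nothing in scenario $0$, and hence nothing in any scenario. The welfare is at most her consumption, and so tends to zero.
\end{IEEEproof}

\end{document}
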